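# The Optimal Cost of Communication Delays in Distributed Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—For convex objectives that are Lipschitz in an arbitrary norm, Tsianos and Rabbat bound the error of distributed dual averaging under fixed link delays by $(1+3K)\,2RL/\sqrt T$. Their constant $K$ contains the total delay to the power $3/2$ and an inverse spectral gap. We show that suitable consensus weights replace $3K$ by $2\kappa$, where $\kappa$ is the mean of the *square roots* of the round-trip times to a central node. We then prove that no algorithm does better under the same hypotheses. This holds up to a universal constant on every tree with arbitrary delays and on every planar network with symmetric delays, and up to $O(\sqrt{\log n})$ on every network of $n$ nodes. The lower bound comes from a formula that gives the high-dimensional minimax error, within a factor of 18, for every network, delay profile and norm.

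## I. INTRODUCTION

This paper studies how much fixed communication delays must cost in the setting of Tsianos and Rabbat [1]. They proved that distributed dual averaging [2] keeps its $O(T^{-1/2})$ rate under delays, in any norm with a strongly convex proximal function. We look for the smallest network constant that any algorithm can achieve in front of this rate.

The question matters when links have very different latencies, since the total or largest delay then says little about most nodes. The norm matters too, since a main attraction of dual averaging is that it adapts to non-Euclidean constraints.

Later analyses of stale gradients [3], [4] hold in any norm and pay the square root of the largest or the mean delay. In the Euclidean norm, Scaman et al. [5] obtain the error $O(RL(1/\sqrt T+\tau/(T\sqrt\gamma)))$ for link time $\tau$ and spectral gap $\gamma$, and [6] treats time-varying networks. The methods of [7], [8] allow other proximal functions but measure their multipliers in the Euclidean norm. Heterogeneous delays are studied for smooth problems in [12], [13].

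The lower bounds of [5], [6], [9] split a Euclidean function between two groups of nodes, and delay enters only their $1/T$ term. Those of [10], [11] have delay in the leading term, but use objectives that change at every step. None of them shows that delay must affect the leading term for a fixed objective.

We prove three results.

1. Dual averaging with delay-dependent weights has error at most $(1+2\kappa)\,2RL/\sqrt T$ on every strongly connected network (Theorem 2). On a star in which one link has delay $n^2$ and the others have none, $\kappa=O(1)$. The square roots of the mean and largest delays there have order $\sqrt n$ and $n$.
2. For every network and norm, the high-dimensional minimax error is determined by how much Bayesian estimates can move and disagree as information spreads (Theorem 3).
3. There is a norm satisfying the hypotheses of [1] in which delays of all magnitudes are costly at once. It gives the lower bounds announced above, against all randomized algorithms with unlimited message sizes (Theorems 4 and 5).

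Several ingredients are borrowed. A related Bregman Lyapunov argument for mirror averaging appears in [14], and relaying sums along trees in [15]. Passing from a minimax theorem to martingales is standard in online learning [16], [17]. Maxima of random affine functions with small offsets come from [18], [19]. Our norm is inspired by James's tree space [20], and its proximal function is built by Pisier's method [21].

Section II recalls the algorithm and the bound of [1]. Section III contains the delay model and the main proofs. Section IV compares the bounds on specific networks, and Section V lists what remains open.

## II. DISTRIBUTED DUAL AVERAGING

The $n\ge2$ nodes of a network $G=(V,E)$ minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
over a closed convex set $\mathcal X\subset\mathbb R^d$. Each $f_i$ is convex and $L$-Lipschitz on $\mathcal X$ in a norm $\|\cdot\|$, whose dual unit ball we denote by $\mathcal Y$. A query by node $i$ at a point of $\mathcal X$ returns the value of $f_i$ and a subgradient in $L\mathcal Y$.

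The proximal function $\psi\ge0$ is continuous and 1-strongly convex on $\mathcal X$. A minimizer $x^*$ satisfies $\psi(x^*)\le R^2$, with $R$ known. After intersecting $\mathcal X$ with $\{\psi\le R^2\}$, we assume that $\mathcal X$ is compact and $0\le\psi\le R^2$. Strong convexity at midpoints then gives $\operatorname{diam}\mathcal X\le\sqrt8R$.

Let $\Pi(z,a)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi(x)/a\}$. Given a row-stochastic matrix $P$, link delays $b_{ji}$ and gradient weights $c_i$, the algorithm is
$$z_i(t+1)=\sum_jP_{ij}z_j(t-b_{ji})+c_ig_i(t),\qquad x_i(t+1)=\Pi(z_i(t+1),a(t)).\tag{1}$$
Here $g_i(t)$ is the subgradient returned at $x_i(t)$. Write $\hat x_i=\hat x_i(T)=\frac1T\sum_{t=1}^Tx_i(t)$ and $b=\sum b_{ij}$.

**Theorem 1** ([1, Theorem 3]). *For doubly stochastic $P$ and $a(t)=R/(L\sqrt t)$, with the weights $c_i$ of [1],*
$$f(\hat x_i)-f(x^*)\le(1+3K)\frac{2RL}{\sqrt T},\qquad K=\frac{(n+b)^{3/2}}{n}\,\frac{\lambda_2}{1-\sqrt{\lambda_2}}+1+\frac{n+b}n .$$
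*Here $\lambda_2$ is the second eigenvalue of the lazy additive reversibilization of the delay-augmented consensus matrix.*

We quote this result for comparison and do not use it.

## III. ANALYSIS WITH DELAYS

### A. Fixed Delay Model

The graph $G$ is directed and strongly connected, and an undirected edge counts as two links. A message sent on link $(i,j)$ in step $t$ is available in step $t+1+b_{ij}$, where $b_{ij}\ge0$ is an integer.

Let $\delta_{ij}$ be the distance from $i$ to $j$ under the link lengths $1+b_{ij}$. Put $\tau_{ij}=\delta_{ij}+\delta_{ji}$ and $D=\max\delta_{ij}$. Distances from and to a set $S$ are written $\delta(S,i)$ and $\delta(i,S)$. Our two network constants are
$$\kappa=\min_r\frac1n\sum_i\sqrt{\tau_{ri}},\qquad \sigma=\max_{|S|\ge n/2}\max\Big\{\frac1n\sum_i\sqrt{\delta(S,i)},\ \frac1n\sum_i\sqrt{\delta(i,S)}\Big\}.\tag{2}$$

Write $(j,s)\prec(i,t)$ if $s<t$ and $s+\delta_{ji}\le t$. This relation is transitive.

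In a general *algorithm*, each node makes one query in each step $t=1,\dots,T$. The query at $(i,t)$ may depend on a shared random seed and on the answers at all $(j,s)\prec(i,t)$. The output is a point of $\mathcal X$ and may depend on all the answers, which every node can have by step $T+D$. The network, the delays and the norm are known.

The minimax error $\mathcal E_T(\mathcal X)$ is the infimum over algorithms of the worst expected error over objectives and oracles.

### B. Convergence with Delay-Dependent Consensus Weights

Let $w_{ij}\ge0$ satisfy $\sum_jw_{ij}=\sum_jw_{ji}=\pi_i>0$. Let $\ell_{ji}\ge1$ be integer lags with $\ell_{ii}=1$. Starting from $z_i(t)=g_i(t)=0$ for $t\le0$, run
$$\pi_iz_i(t)=\sum_jw_{ij}z_j(t-\ell_{ji})+\frac1ng_i(t-1),\qquad x_i(t)=\Pi(z_i(t),a(t-1)),\tag{3}$$
with $a(t)=R/(L\sqrt t)$ and $a(0)=a(1)$. This is (1) with $P_{ij}=w_{ij}/\pi_i$, $c_i=1/(n\pi_i)$ and delays $\ell_{ji}-1$.

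The next lemma pays for disagreement between nodes with the decrease of a potential, so no mixing estimate is needed.

**Lemma 1.** *Let $T\ge1$ and $\varepsilon=R/\sqrt T$. There are numbers $e_{ij}\ge0$ such that*
$$\frac1{nL}\sum_i[f_i(\hat x_i)-f_i(x^*)]\le\frac1n\sum_ie_{ii}+\sum_{i,j}w_{ij}\Big(\varepsilon\ell_{ji}-\frac{e_{ij}^2}{4\varepsilon}\Big),\tag{4}$$
$$\|\hat x_i-\hat x_j\|\le e_{ij}+\varepsilon\sqrt{8\ell_{ji}}.\tag{5}$$

*Proof.* For $1\le s\le T+1-\ell_{ji}$ put $e_{ij}(s)=\|x_i(s+\ell_{ji})-x_j(s)\|$, and let $e_{ij}=\frac1T\sum_se_{ij}(s)$. In the two running averages, match $x_i(s+\ell_{ji})$ with $x_j(s)$. There remain $\min(\ell_{ji},T)\le\sqrt{\ell_{ji}T}$ pairs, each at distance at most $\sqrt8R$. This proves (5).

Put $\beta_t=1/a(t-1)$ for $t\ge1$ and $\beta_t=0$ otherwise. Define
$$\Phi_i(t)=\max_{x\in\mathcal X}\big\{\langle z_i(t),x^*-x\rangle+\beta_t(\psi(x^*)-\psi(x))\big\}.$$
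This is nonnegative, vanishes for $t\le0$, and is attained at $x_i(t)$ for $t\ge1$.

Let $1\le t\le T+1$ and $s=t-\ell_{ji}$. Evaluate the $\beta_s$-strongly concave function defining $\Phi_j(s)$ at $x_i(t)$. Since $0\le\psi\le R^2$,
$$\Phi_j(s)\ge\Phi_i(t)+\langle z_j(s)-z_i(t),x^*-x_i(t)\rangle-(\beta_t-\beta_s)R^2+\frac{\beta_s}2e_{ij}(s)^2,$$
where the last term is absent if $s\le0$.

Multiply by $w_{ij}$ and sum over $i,j,t$. Because row and column sums agree, the potentials on the left total at most those on the right. Using (3) and $\sum_t(\beta_t-\beta_{t-\ell})\le\ell\beta_{T+1}$, we get
$$\frac1n\sum_i\sum_{t=1}^T\langle g_i(t),x_i(t+1)-x^*\rangle+\frac12\sum_{i,j}w_{ij}\sum_s\beta_se_{ij}(s)^2\le RL\sqrt T\sum_{i,j}w_{ij}\ell_{ji}.$$
We have $\sum_{s=1}^T1/\beta_s\le2R\sqrt T/L$, so Cauchy–Schwarz gives $\sum_s\beta_se_{ij}(s)^2\ge LTe_{ij}^2/(2\varepsilon)$. Also,
$$f_i(x_i(t))-f_i(x^*)\le\langle g_i(t),x_i(t+1)-x^*\rangle+Le_{ii}(t).$$
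Dividing by $LT$ and using convexity proves (4). ∎

Let $r$ attain the minimum in (2). Choose $\ell_{ji}=\delta_{ji}$ for $j\ne i$, and
$$w_{ii}=\frac1n\quad(i\in V),\qquad w_{ir}=w_{ri}=\frac1{n\sqrt{\tau_{ri}}}\quad(i\ne r),\tag{6}$$
with all other weights zero.

These updates can be run on $G$ itself. The vector $z_r(t)$ is forwarded along a shortest-path tree out of $r$. Along a shortest-path tree into $r$, node $i$ sends $w_{ri}z_i(t)$ plus the messages that have just arrived from its children. In step $t$, node $r$ therefore receives exactly $\sum_{i\ne r}w_{ri}z_i(t-\delta_{ir})$.

To bound the error, start from
$$f(\hat x_r)\le\frac1n\sum_if_i(\hat x_i)+\frac Ln\sum_i\|\hat x_i-\hat x_r\|.$$
Averaging (5) over both directions gives $\|\hat x_i-\hat x_r\|\le\frac12(e_{ir}+e_{ri})+2\varepsilon\sqrt{\tau_{ri}}$ for $i\ne r$. Substitute (4), and use
$$e-\frac{e^2}{4\varepsilon}\le\varepsilon,\qquad \frac e2-\frac{e^2}{4\varepsilon\sqrt\tau}\le\frac{\varepsilon\sqrt\tau}4.$$
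The error is at most $L\varepsilon(2+\frac72\kappa)$. This proves our upper bound.

**Theorem 2.** *On every strongly connected network with fixed delays, the updates (3), (6) send at most two vectors per link per step and satisfy, for every $T\ge1$,*
$$f(\hat x_r(T))-f(x^*)\le(1+2\kappa)\frac{2RL}{\sqrt T}.$$
*Each node $i$ can compute $\hat x_r(T)$ in step $T+\delta_{ri}$ without further messages.*

### C. Minimax Error for a Given Network and Norm

All probability spaces used to define the following quantities are finite. A *flow* is a family of $\sigma$-fields with $\mathcal F_{j,s}\subseteq\mathcal F_{i,t}$ whenever $(j,s)\prec(i,t)$. Given a flow and a random point $\xi\in\mathcal X$, put
$$\xi_i(t)=\mathbb E[\xi\mid\mathcal F_{i,t}],\qquad \hat\xi_i=\frac1T\sum_{t=1}^T\xi_i(t),\qquad\bar\xi=\frac1n\sum_i\hat\xi_i .$$
Define the *disagreement* and the *movement* by
$$\mathrm{Dis}_T=\sup\frac1n\sum_i\mathbb E\|\hat\xi_i-\bar\xi\|,\qquad \mathrm{Mov}_T=\sup\frac1T\sum_{k=1}^T\mathbb E\|\xi^{(k)}-\xi^{(k-1)}\|.$$
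The first supremum is over flows and random points, and the second is over martingales in $\mathcal X$.

To let the dimension grow, equip $\mathcal X^m$ with the norm $\frac1m\sum_l\|x^l\|$, the pairing $\frac1m\sum_l\langle y^l,x^l\rangle$ and the proximal function $\frac1m\sum_l\psi(x^l)$. The hypotheses of Section II hold with the same $R$. Neither $\mathrm{Dis}_T$ nor $\mathrm{Mov}_T$ changes: bound each block separately for one inequality, and take equal blocks for the other.

**Lemma 2.** $\mathcal E_T(\mathcal X)\le L(\mathrm{Mov}_T+\mathrm{Dis}_T)$.

*Proof.* Fix finite $\eta$-nets of $\mathcal X$ and $\mathcal Y$. An adversary picks $\xi$ in the first net and an array $(y_i(t))$ in the second. A strategy specifies each $x_i(t)\in\mathcal X$ as a function of the entries at $(j,s)\prec(i,t)$. With $\bar x=\frac1n\sum_i\hat x_i$, its loss is
$$\frac1{nT}\sum_{i,t}\langle y_i(t),x_i(t)-\xi\rangle+\frac1n\sum_i\|\hat x_i-\bar x\|.\tag{7}$$
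The strategies form a compact convex set, on which (7) is continuous and convex. By the minimax theorem, it suffices to bound the expected loss against a known distribution.

The visible entries generate a flow, and we play $x_i(t)=\xi_i(t)$. Since $y_i(t)$ is $\mathcal F_{i,t+1}$-measurable,
$$\mathbb E\langle y_i(t),\xi_i(t)-\xi\rangle\le\mathbb E\|\xi_i(t)-\xi_i(t+1)\|.$$
Hence some deterministic strategy has loss at most $\mathrm{Mov}_T+\mathrm{Dis}_T$ against every choice of the adversary.

Run that strategy with $y_i(t)$ a net point nearest to $g_i(t)/L$, and output $\bar x$. Take $\xi$ nearest to $x^*$. By convexity and Lipschitz continuity, $(f(\bar x)-f(x^*))/L$ exceeds (7) by at most $\eta(1+\operatorname{diam}\mathcal X)$. Let $\eta\to0$. ∎

**Lemma 3.** *Let $T'=T+D+1$. Suppose that a flow, a random point $\xi\in\mathcal X$ and random vectors $y_i(t)\in\mathcal Y$, $1\le t\le T'$, satisfy:*

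- *(a) $y_j(s)$ is $\mathcal F_{i,t}$-measurable whenever $(j,s)\prec(i,t)$;*
- *(b) $\mathbb E[y_i(t')-y_i(t)\mid\mathcal F_{i,t}]=0$ for $t<t'$;*
- *(c) $\mathbb E[\sum_iy_i(T')\mid\mathcal F_*]=0$, where $\mathcal F_*=\bigvee_j\mathcal F_{j,T+1}$.*

*Then $\sup_m\mathcal E_T(\mathcal X^m)\ge L\alpha$, where $\alpha=-\frac1n\sum_i\max_t\mathbb E\langle y_i(t),\xi\rangle$.*

*Proof.* Stack $m$ independent copies into vectors $\mathbf y_i(t)$ and $\boldsymbol\xi$. For $\eta>0$ define the convex, $L$-Lipschitz functions
$$f_i(x)=L\max_{1\le t\le T'}\{\langle\mathbf y_i(t),x\rangle-t\eta\}.$$
The oracle returns the gradient of the first maximizing piece.

Fix an algorithm and its seed. Consider a *truncated run*, in which the query at $(i,t)$ is answered using only pieces $1,\dots,t$. By (a) and induction, its query $x_i(t)$ is measurable for the product of the copies of $\mathcal F_{i,t}$. Its output $\hat x$ is measurable for the product of the copies of $\mathcal F_*$.

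The copies remain independent given either product field. By (b) and (c), the quantities
$$\langle\mathbf y_i(t')-\mathbf y_i(t),x_i(t)\rangle\quad(t'>t),\qquad\Big\langle\frac1n\sum_i\mathbf y_i(T'),\hat x\Big\rangle$$
therefore have second moment at most $4\max_{x\in\mathcal X}\|x\|^2/m$. The same bound holds for the deviation of each $\langle\mathbf y_i(t),\boldsymbol\xi\rangle$ from its mean. By Chebyshev's inequality, all these quantities are smaller than $\eta$ in absolute value with probability $1-O(1/m)$, uniformly over algorithms and seeds.

On that event, no piece $t'>t$ is maximal at $x_i(t)$. By induction, the actual run equals the truncated run. Moreover,
$$f(\hat x)\ge-L(T'+1)\eta,\qquad f(\boldsymbol\xi)\le L(\eta-\alpha).$$
The error is nonnegative off the event. Let $m\to\infty$ and then $\eta\to0$. ∎

We apply Lemma 3 twice, assuming $T\ge D$. Let $U$ be an independent random shift, uniform on $\{1-T',\dots,T-1\}$. This set has $2T+D\le3T$ elements. For each $1\le t\le T'$, the values of $t+U$ include all of $1,\dots,T$.

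*Movement.* Take a martingale in $\mathcal X$ with filtration $(\mathcal G_k)$, extended as a constant before time $0$ and after time $T$. Put $\xi=\xi^{(T)}$. Let $v_k\in\mathcal Y$ be a $\mathcal G_k$-measurable norming functional of its $k$th increment. Set
$$u_k=\tfrac12(\mathbb E[v_k\mid\mathcal G_{k-1}]-v_k)\quad(1\le k\le T),$$
and $u_k=0$ otherwise.

Let every node know $U$ and $\mathcal G_{t+U-1}$ at time $t$, and put $y_i(t)=u_{t+U}$. Conditions (a)–(c) hold because the $u_k$ are martingale differences. Since $\mathbb E\langle u_k,\xi\rangle=-\frac12\mathbb E\|\xi^{(k)}-\xi^{(k-1)}\|$, we obtain
$$\sup_m\mathcal E_T(\mathcal X^m)\ge L\,\mathrm{Mov}_T/6.$$

*Disagreement.* Take a flow and a point $\xi$. Extend the flow by the trivial field for $t\le0$ and the full field for $t>T$. Let $v_i\in\mathcal Y$ be a norming functional of $\hat\xi_i-\bar\xi$, and put $y_i=\frac12(\frac1n\sum_jv_j-v_i)$. Then $y_i\in\mathcal Y$ and $\sum_iy_i=0$.

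Draw independently a fair sign $\epsilon$ and a uniform node $I$. Define a new flow $\mathcal F'$ in which everyone knows $(U,\epsilon,I)$. In addition, node $i$ at time $t$ knows $\mathcal F_{i,t+U}$ if $\epsilon=1$, and $\mathcal F_{I,t+U}$ if $\epsilon=-1$. Put
$$y_i(t)=\mathbb E[\epsilon y_i\mid\mathcal F'_{i,t}].$$
Condition (a) is immediate. Conditions (b) and (c) follow from the tower property, since $\mathcal F'_*\subseteq\mathcal F'_{i,T'}$ for all $i$.

When $t+U\notin[1,T]$, the contributions of the two signs cancel. Thus, for every $t$,
$$\mathbb E\langle y_i(t),\xi\rangle=\frac{T}{2(2T+D)}\,\mathbb E\langle y_i,\hat\xi_i-\bar\xi\rangle .$$
Finally, $\sum_i\langle y_i,\hat\xi_i-\bar\xi\rangle=-\frac12\sum_i\|\hat\xi_i-\bar\xi\|$, so
$$\sup_m\mathcal E_T(\mathcal X^m)\ge L\,\mathrm{Dis}_T/12.$$
Together with Lemma 2, the two estimates give the following characterization.

**Theorem 3.** *For every network, delay profile, norm and compact convex set $\mathcal X$, and every $T\ge D$,*
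$$\frac L{18}(\mathrm{Mov}_T+\mathrm{Dis}_T)\le\sup_m\mathcal E_T(\mathcal X^m)\le L(\mathrm{Mov}_T+\mathrm{Dis}_T).$$

### D. A Norm in Which All Delays Are Costly

To match Theorem 2, we need running averages that disagree at all time scales at once. Using a separate block of coordinates for each scale would divide the budget $R^2$ among the scales. The following construction lets them share it. From now on, $C$ denotes a universal constant that may change between occurrences.

Take a complete $q$-ary tree of depth $N\ge1$, and identify each vertex with the set of leaves below it. Let $\mathcal X$ be the simplex of probability measures on the leaves. For a signed measure $h$ of total mass zero, define
$$\|h\|=\sup\Big|\sum_{k=1}^N(\varphi(k)-\varphi(k-1))\,h(v_k)\Big|.\tag{8}$$
The supremum is over root-to-leaf paths $v_0,\dots,v_N$ and over sequences $\varphi$ that satisfy, for some $M\ge1$,
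$$|\varphi(k)-\varphi(l)|\le\min\{|k-l|/\sqrt M,\ \sqrt M\}\quad\text{for all }k,l.\tag{9}$$
This is a norm, since it dominates $|h(v)|$ at every leaf $v$. Up to a translation, $\mathcal X$ lies in this normed space.

A *dyadic martingale* is a finite sequence in $\mathcal X$ with deterministic $x_0$ and $x_{t+1}=x_t\pm h_t$. The signs are independent and fair, and $h_t$ depends only on earlier signs. Draw a leaf $\omega$ from the final measure, so that $x_t$ is the conditional law of $\omega$ at time $t$. Note that $|h_t(Z)|\le x_t(Z)$ for every set $Z$ of leaves.

**Lemma 4.** *Let $Z_1,\dots,Z_J$ partition a set $Z$ of leaves. For $\mu>0$ and any stopping time $\nu$, possibly infinite,*
$$\mathbb E\sum_{t\ge\nu}\mathbf 1\{x_t(Z)\le2\mu\}\Big(\sum_l|h_t(Z_l)|\Big)^2\le8\mu(8+\ln J)\,\mathbb P(\nu<\infty,\ \omega\in Z).$$

*Proof.* Let $\Theta(s)=s^2$ for $s\le4\mu$ and $\Theta(s)=8\mu s-16\mu^2$ otherwise. The function
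$$F(x)=\Theta(x(Z))+\mu\sum_lx(Z_l)\ln\frac{x(Z_l)}{x(Z)}$$
is continuous and convex, and $-\mu x(Z)\ln J\le F(x)\le8\mu x(Z)$.

Suppose $0<x_t(Z)\le2\mu$, and put $A=|h_t(Z)|$ and $B=\sum_l|h_t(Z_l)|$. On the open segment between $x_t-h_t$ and $x_t+h_t$ we have $x(Z)\le4\mu$. Omitting parts of zero mass, the second derivative of $F$ in direction $h_t$ is
$$2A^2+\mu\Big(\sum_l\frac{h_t(Z_l)^2}{x(Z_l)}-\frac{A^2}{x(Z)}\Big)\ge2A^2+\frac{B^2-A^2}4\ge\frac{B^2}4.$$
So $F$ gains at least $B^2/8$ in conditional expectation at such a step, and it never loses in conditional expectation. Sum from $\nu$ to the end and use the two bounds on $F$. ∎

**Lemma 5.** *There is a constant $C_0$, independent of $q$ and $N$, such that every dyadic martingale in $\mathcal X$ satisfies $\mathbb E\sum_t\|h_t\|^2\le C_0N$.*

*Proof.* Below, $\mu$ ranges over $\frac12,\frac14,\dots$, while $J\le H$ range over $1,2,4,\dots$. A vertex $v$ has *level $\mu$* at time $t$ if
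$$\mu<\max_{s\le t}x_s(v)\le2\mu.$$

If the depth of $v$ is a positive multiple of $H$, let $v^H$ be its ancestor $H$ generations up. Let $v^H=u_0,u_1,\dots,u_J=v$ be equally spaced along the path between them, and put
$$|h|_{v,H,J}=\sum_{l=1}^J|h(u_{l-1}\setminus u_l)|.$$
Call $(v,H)$ *$\mu$-active* at time $t$ if some descending path of $2H$ vertices, starting at $v^H$ and passing through $v$, lies entirely at level $\mu$. Define
$$Q_\mu(t)=\sum_{v\text{ at level }\mu}h_t(v)^2+\sum_{(v,H)\ \mu\text{-active}}\ \sum_{J\le H}\frac H{\sqrt J}\,|h_t|_{v,H,J}^2 .$$

*Step 1: $\|h_t\|\le C\sum_\mu Q_\mu(t)^{1/2}$.* Fix a path and a sequence $\varphi$ in (8). Set $\varphi(-1)=\varphi(0)$ and $\theta(s)=\min\{\sqrt{s/M},\sqrt{M/s}\}$. At distance $s$, the bound (9) equals $\theta(s)\sqrt s$.

Vertices without a level contribute nothing to (8). The vertices of level $\mu$ on the path occupy an interval $[k',k'']$ of depths. On $[k'-1,k'']$, write $\varphi$ as its chord plus a remainder $\chi$. Then $\chi$ vanishes at both ends and satisfies (9) with an extra factor 2.

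The chord has slope at most $(k''-k'+1)^{-1/2}$ in absolute value. By Cauchy–Schwarz, it contributes at most $Q_\mu(t)^{1/2}$. By summation by parts, the remainder contributes
$$\sum_{k=k'}^{k''-1}\chi(k)\,h_t(v_k\setminus v_{k+1}).\tag{10}$$

Call a dyadic block $[jH,(j+1)H)$ *admissible* if $k'\le jH$ and $(j+2)H-1\le k''$. In that case $(v,H)$ is $\mu$-active for $v=v_{(j+1)H}$. Each index in (10) is an admissible singleton, so the maximal admissible blocks partition these indices.

The dyadic parent of a maximal block is not admissible. Hence either $k'\le jH<k'+H$ or $2H-1\le k''-jH<4H-1$. There are thus at most three maximal blocks of each length $H$. Each starts within distance $4H$ of a zero of $\chi$, so $|\chi(jH)|\le8\theta(H)\sqrt H$.

On such a block, put $\chi_s(k)=\chi(s\lfloor k/s\rfloor)$ and telescope over powers of two:
$$\chi=\chi_H+\sum_{s<H}(\chi_s-\chi_{2s}).$$
The term with index $s$ is constant on dyadic blocks of length $s$ and bounded by $2\theta(s)\sqrt s$. The block therefore contributes at most
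$$8\sum_{J\le H}\theta(H/J)\sqrt{H/J}\;|h_t|_{v,H,J}.$$
We have $\sum_H\sum_{J\le H}\theta(H/J)^2J^{-1/2}\le C$, uniformly in $M$. Cauchy–Schwarz now bounds the absolute value of (10) by $CQ_\mu(t)^{1/2}$.

*Step 2: counting active pairs.* Fix $\mu$. Let $n_H$ count the vertices $v$ such that $(v,H)$ is $\mu$-active at some time and $\omega\in v^H\setminus v$. We claim that
$$\mathbb E\sum_HHn_H\le4(N+1).\tag{11}$$

For a vertex $p$, consider the first time, if any, at which it has level $\mu$. *Mark* $p$ if $\omega$ lies below the highest ancestor of $p$, possibly $p$ itself, that has level $\mu$ at that time. By Doob's inequality, this time exists with probability at most $x_0(p)/\mu$. The ancestor then has conditional mass at most $2\mu$. So the expected number of marked vertices is at most $2\sum_px_0(p)=2(N+1)$.

Suppose $v$ is counted by $n_H$, and take a path witnessing its activity at time $t$. Let $p$ be one of the $H$ vertices of that path from $v$ downward. When $p$ first had level $\mu$, the running maximum at $v^H$ already exceeded $\mu$. It was also at most $2\mu$, since this is still true at time $t$. Thus $v^H$ had level $\mu$ then. Since $\omega\in v^H$, all these $H$ vertices are marked.

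For fixed $H$, the counted vertices have disjoint subtrees. Indeed, if a counted $u$ were strictly below a counted $v$, then $\omega\in u^H\subseteq v$, a contradiction.

Define the *rank* of a marked vertex as the largest number of marked vertices on a descending path starting from it. A marked vertex of rank $k>1$ has a marked descendant of rank $k-1$. Hence the subtree of each vertex counted by $n_H$ contains all ranks $1,\dots,H$. At least $Hn_H/2$ marked vertices therefore have rank in $(H/2,H]$. These ranges are disjoint, which proves (11).

*Step 3: summation.* Apply Lemma 4 to each vertex with $\nu=0$ and $J=1$. Apply it also to each set $v^H\setminus v$ and each $J$, with $\nu$ the first time at which $(v,H)$ is $\mu$-active. By (11),
$$\mathbb E\sum_tQ_\mu(t)\le C\mu(N+1)+C\mu\sum_HH\,\mathbb En_H\sum_J\frac{8+\ln J}{\sqrt J}\le C\mu N .$$
Step 1 and Minkowski's inequality give $(\mathbb E\sum_t\|h_t\|^2)^{1/2}\le C\sum_\mu\sqrt{\mu N}\le C\sqrt N$. ∎

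*The proximal function.* Let $\mathcal B(x)$ be the supremum of $\mathbb E\sum_t\|h_t\|^2$ over dyadic martingales starting at $x$. Put $\psi=C_0N-\mathcal B$, so that $0\le\psi\le C_0N$. Concatenating martingales gives
$$\tfrac12\psi(x)+\tfrac12\psi(x')-\psi\big(\tfrac{x+x'}2\big)\ge\tfrac14\|x-x'\|^2.$$
A bounded midpoint-convex function is convex. For $\lambda\le\frac12$, interpolating between $x'$ and the midpoint then gives
$$\psi(\lambda x+(1-\lambda)x')\le\lambda\psi(x)+(1-\lambda)\psi(x')-\tfrac\lambda2\|x-x'\|^2.$$
Thus $\psi$ is 1-strongly convex. Replace its boundary values by their limits along rays from the barycenter, which preserves these inequalities. The result is a closed bounded convex function on a simplex, and hence continuous [22, Theorems 7.5 and 10.2].

*The flow.* Let $T>D$, and let $N$ be the largest power of two not exceeding $T$. Let $\xi$ be the point mass at a uniformly random leaf, with ancestors $v_0,\dots,v_N$. Put $\xi^{(k)}=\mathbb E[\xi\mid v_k]$ and $\Delta_k=\xi^{(k+1)}-\xi^{(k)}$ for $0\le k<N$.

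As $q\to\infty$, we have $\Delta_k(v_l)\to\mathbf 1\{l=k+1\}$. Testing (8) on the path to the random leaf gives, for fixed coefficients $\alpha_k$ and any $\varphi$ satisfying (9),
$$\Big\|\sum_k\alpha_k\Delta_k\Big\|\ge\sum_k\alpha_k(\varphi(k+1)-\varphi(k))-o(1).\tag{12}$$
In particular $\|\Delta_k\|\ge1-o(1)$, so $\mathrm{Mov}_T\ge\frac12-o(1)$.

Let $S$ attain $\sigma$. Set $s_i=\delta(S,i)$ or $s_i=\delta(i,S)$, according to which sum in (2) is larger. For $0\le l<\log_2N$, let $k[l]$ be the $l$th binary digit of $k$, and put
$$\lambda_l(s)=\min\{2^l,(s+1-2^l)_+\}.$$
These functions are nondecreasing and sum to $\min(s,N-1)$. In the two cases, respectively, define
$$t_i(k)=k+\sum_l(1-k[l])\lambda_l(s_i),\qquad t_i(k)=k-\sum_lk[l]\lambda_l(s_i).$$
These are integers in $[0,N-1]$, and they have two properties.

- They are nondecreasing in $k$. The coefficients $2^l-\lambda_l(s_i)$ of the digits are zero up to some position and equal $2^l$ beyond the next one. Each is therefore at least the sum of those before it.
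- They satisfy $t_i(k)\le t_j(k)+\delta_{ji}$. The first formula is nondecreasing and 1-Lipschitz in $s_i$, and there $s_i\le s_j+\delta_{ji}$. The second is nonincreasing and 1-Lipschitz, and there $s_j\le s_i+\delta_{ji}$.

We thus obtain a flow by letting node $i$ know $v_{k+1}$ at all times $t>t_i(k)$. Its running averages are
$$\hat\xi_i=\xi-\frac1T\sum_kt_i(k)\Delta_k.$$
All nodes of $S$ have $t_i(k)=k$, so they share one running average $\zeta$.

For $i\notin S$, choose $M=2^l$ with $2M\le s_i+1<4M$. Since $s_i<T$, we have $2M\le N$. The triangle wave with increments $(2k[l]-1)/\sqrt M$ satisfies (9). These increments are orthogonal to constants and to all other binary digits. As $\lambda_l(s_i)=M$, (12) gives
$$\|\hat\xi_i-\zeta\|\ge\frac{N\sqrt M}{2T}-o(1)\ge\frac{\sqrt{s_i}}8-o(1).$$
Because $|S|\ge n/2$, the triangle inequality gives $\sum_{i\notin S}\|\hat\xi_i-\zeta\|\le\sum_i\|\hat\xi_i-\bar\xi\|$. Hence $\mathrm{Dis}_T\ge\sigma/8-o(1)$.

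Fix a large $q$ and put $\varrho=R/\sqrt{C_0T}$. Replace $\mathcal X$ by $\varrho\mathcal X$ and $\psi$ by $\varrho^2\psi(\cdot/\varrho)$. Strong convexity is preserved, $\psi\le R^2$, and both $\mathrm{Mov}_T$ and $\mathrm{Dis}_T$ are multiplied by $\varrho$. Theorem 3, with $m$ large, yields our lower bound.

**Theorem 4.** *There is a universal $c>0$ with the following property. For every network and delay profile, every $T>D$ and all $R,L>0$, there are a finite-dimensional norm, a set $\mathcal X$ and a proximal function as in Section II for which*
$$\mathcal E_T(\mathcal X)\ge c\,(1+\sigma)\frac{RL}{\sqrt T}.$$

## IV. COMMENTS AND IMPLICATIONS OF THE ANALYSIS

It remains to compare $\kappa$ with $\sigma$. We use one observation twice. Disjoint sets of at most $n/2$ nodes can be merged into at most three such sets, by repeatedly merging the two smallest.

### A. Tree networks, arbitrary edge delays

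Let $r$ be a centroid of the tree, and merge the components of $G-r$ into at most three groups of at most $n/2$ nodes. If $S$ is the complement of a group, each $i$ in that group has $\delta(S,i)=\delta_{ri}$ and $\delta(i,S)=\delta_{ir}$. Summing over the groups and the two directions gives $\kappa\le6\sigma$.

### B. Planar and general networks

Suppose that a node $r$ reaches at least half of the nodes within time $\Lambda$, and is reached by at least half within time $\Lambda$. Using these two sets in (2) gives
$$\kappa\le2\sqrt\Lambda+2\sigma.\tag{13}$$
Put $\rho=64\sigma^2$, and for $B\subseteq V$ let $B^+=\{j:\delta(B,j)\le\rho\}$. Taking $S=V\setminus B^+$ in (2) shows that
$$|B^+|\le n/2\quad\Longrightarrow\quad|B|<n/8.\tag{14}$$

First let $G$ be planar with $b_{ij}=b_{ji}$. We use the following decomposition theorem [23], [24]. There is a universal $c_1>0$ such that, for every $\Lambda>0$, the nodes admit a random partition into sets of diameter at most $\Lambda$ in which each node is *padded* with probability at least $1/2$. Padded means that the node's ball of radius $c_1\Lambda$ lies within its own set.

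Take $\Lambda=\rho/c_1$ and a partition with at least $n/2$ padded nodes. If every set had at most $n/2$ nodes, we could merge them into at most three groups. By (14), fewer than $3n/8$ nodes would then be padded. So some set has more than $n/2$ nodes, and (13) gives $\kappa\le C\sigma$.

For a general directed network we use region growing, as in [25]. Let $B$ be a largest set, possibly empty, with $|B^+|\le\min(2|B|,n/2)$. By (14), $|B|<n/8$ and $|B^+|<n/4$.

Fix $r\notin B$ and let $O_k=\{j:\delta_{rj}\le k\rho\}$. Some $k\le\log_2n$ satisfies $|O_{k+1}\setminus B|\le2|O_k\setminus B|$. The set $B'=B\cup O_k$ is larger than $B$ and has $|B'^+|\le2|B'|$, so $|B'^+|>n/2$. Hence $|O_{k+1}|>n/4$, and (14) gives $|O_{k+2}|>n/2$.

More than $7n/8$ nodes therefore reach half of the network within $\Lambda=(2+\log_2n)\rho$. The same holds with all links reversed, so some node has both properties. Now (13) gives $\kappa\le C\sigma\sqrt{\log n}$. Combining these comparisons with Theorems 2 and 4 proves the main result.

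**Theorem 5.** *Fix a network and its delays, and let $T>D$. Let $\mathcal E_T^*$ be the supremum of $\mathcal E_T(\mathcal X)$ over all dimensions, norms, sets and proximal functions allowed in Section II. On every tree with arbitrary delays, and on every planar network with symmetric delays,*
$$c\,(1+\kappa)\frac{RL}{\sqrt T}\le\mathcal E_T^*\le(1+2\kappa)\frac{2RL}{\sqrt T},$$
*where $c>0$ is universal. On every strongly connected network, the same holds with $c/\sqrt{\log n}$ in place of $c$. The upper bound is achieved by distributed dual averaging with the weights (6).*

### C. Dependence on the total delay

Every shortest path has length at most $n+b$, so $\kappa\le\sqrt{2(n+b)}$. On a path with all of the delay on a middle link, $\sigma$ has order $\sqrt{n+b}$. In terms of $n$ and $b$ alone, the optimal constant is therefore $\Theta(\sqrt{n+b})$, with no spectral factor.

The exponent $1/2$ does not require the special weights. Let $P$ be any irreducible stochastic matrix on $G$ with positive diagonal and stationary distribution $\pi^P$. Take $w_{ij}=\pi^P_iP_{ij}/\sqrt{1+b}$ and $\ell_{ji}=1+b_{ji}$, which is (1) with a rescaled step size. Bound distances between running averages by summing (5) along paths. Lemma 1 then gives, at every node $k$,
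$$f(\hat x_k)-f(x^*)\le\frac{RL}{\sqrt T}\sum_{P_{ij}>0}\Big(w_{ij}\ell_{ji}+\frac1{w_{ij}}+\sqrt{8\ell_{ji}}\Big)\le C_P\sqrt{1+b}\,\frac{RL}{\sqrt T},$$
where $C_P$ depends only on $P$.

### D. Euclidean norm, fixed edge delays

Theorem 3 also explains why Euclidean problems are easier. Strong convexity gives $\mathbb E\|\xi-\mathbb E\xi\|^2\le2R^2$ and $\mathrm{Mov}_T\le R\sqrt{2/T}$.

In the Euclidean case, the conditional expectations $\mathsf E_{i,t}$ of a flow are orthogonal projections on $L_2$, with $\mathsf E_{j,t}\preceq \mathsf E_{i,t+\delta_{ji}}$. The operator $\sum_{t=1}^T(\mathsf E_{j,t}-\mathsf E_{i,t})$ therefore has spectrum in $[-\delta_{ij},\delta_{ji}]$, and it vanishes on constants. It follows that
$$\mathbb E\|\hat\xi_i-\hat\xi_j\|^2\le2R^2\tau_{ij}^2/T^2.$$
For a symmetric stochastic matrix $P$ with spectral gap $\gamma$, the Poincaré inequality and Lemma 2 yield
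$$\mathcal E_T(\mathcal X)\le RL\Bigg(\sqrt{\frac2T}+\frac1T\Big(\frac1{\gamma n}\sum_{i,j}P_{ij}\tau_{ij}^2\Big)^{1/2}\Bigg).$$
This is the rate of [5], with a root mean square of the round-trip times in place of a uniform link time. Theorem 4 shows that no bound of this additive form holds in the generality of [1].

## V. SUMMARY AND FUTURE WORK

Under the hypotheses of [1], delays cost at most the mean square root of the round-trip times to a central node, and distributed dual averaging achieves this with two vectors per link per step. No algorithm improves on it by more than a universal constant on trees or on planar networks with symmetric delays. For each individual network and norm, movement and disagreement determine the high-dimensional minimax error within a factor of 18.

Some questions remain open. On general networks, including expanders, our explicit bounds differ by up to $O(\sqrt{\log n})$. By Theorem 3, closing this gap amounts to maximizing $\mathrm{Dis}_T$ over the admissible norms and sets. The strategy of Lemma 2 comes from a minimax theorem, and we make no claim about its running time or message sizes. Finally, the weights (6) require known delays, and we do not know whether their guarantee can be kept when the delays must be learned during the run.
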